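# The Full Spectrum of Monitorability for ω-Regular Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Definitions of monitorability differ in the guarantees they demand of monitors. For ω-regular properties, we determine everything that such definitions can distinguish, provided that they depend on which traces receive which verdicts and not on when. We attach to each property a finite invariant, its *profile*, which is computable in polynomial time from a deterministic parity automaton. Two properties have the same profile exactly when they satisfy the same first-order sentences about traces and finite-state monitors, and exactly when a homeomorphism of the trace space carries one to the other. The homeomorphism can always be computed by a nondeterministic finite transducer. We then show that every homeomorphism-invariant class of ω-regular properties that is closed under conjunction and disjunction is described by finitely many forbidden patterns. Every such notion of monitorability therefore has a polynomial-time test on deterministic parity automata.

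## 1 Introduction

A runtime monitor sees only a finite part of an execution, so it usually has to leave some executions without a verdict. A definition of *monitorability* says how much of this is acceptable. Several definitions are in use, and they disagree.

Aceto, Achilleos, Francalanza, Ingólfsdóttir and Lehtinen [1] explain the disagreement by treating monitorability as a spectrum, in which each guarantee demanded of monitors yields its own class of properties. Their hierarchy runs from complete monitorability, through safety and co-safety, to two readings of the definition of Pnueli and Zaks [14]. They work with finite and infinite traces together, and leave the full analysis of infinite traces open. For infinite traces, several finite classifications have been proposed [2, 4, 12].

Each of these accounts selects a few guarantees. None describes the spectrum as a whole. Which differences between two properties can matter to *some* guarantee? When a new definition is proposed, can a tool check whether a property meets it?

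*Example 1.* Take the events $\mathsf f,\mathsf s,\mathsf r$ of [1]. The LTL properties $\mathsf G\,\mathsf s$, $\mathsf G\neg\mathsf f$ and $\mathsf G\neg(\mathsf f\wedge\mathsf X\,\mathsf f)$ occupy the same level of the hierarchy, as all three are safety properties. Yet the best monitor for the first leaves one trace without a verdict, while the best monitor for the second leaves uncountably many. In contrast, our results show that no guarantee about verdicts separates the second property from the third.

The finest standard classification of regular properties, Wagner's hierarchy [16], does not settle such questions. The properties $\mathsf{FG}\,\mathsf s$ and $(\mathsf G\neg\mathsf f)\wedge\mathsf{FG}\,\mathsf s$ have the same Wagner degree. A sound monitor for the first never gives a verdict, whereas a monitor for the second can always still reach one. ∎

**Contributions.** We consider all guarantees at once. We allow any first-order statement about traces, finite-state monitors and their verdicts, and more generally any condition that is invariant under the symmetries of this structure. Our principal results concern regular properties of infinite traces.

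1. *A complete classification* (Theorem 1). No such condition separates two properties exactly when they have the same profile. In that case a finite transducer translates between them, and between their monitors. The equivalence is decidable in polynomial time for deterministic parity automata, and each class has an explicit normal form (Theorem 2). These results also hold under a regular safety assumption on the system.
2. *A finite basis theorem* (Theorem 3). Every invariant notion of monitorability that is closed under conjunction and disjunction is given by finitely many forbidden patterns. It is therefore decidable in polynomial time for deterministic parity automata.

**Earlier work.** The topological reading of monitorability is due to Diekert and Leucker [5]; see also [2, 3]. In those terms, Theorem 1 classifies the pairs $(X,P)$ up to homeomorphism, where $X$ is a regular closed set and $P\subseteq X$ is regular.

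The closest result is Head's [9], who decided homeomorphism of regular closed sets using Pierce's spaces of finite type [13]. This is the case $P=X$, and our *types* extend Pierce's structure diagrams. Our *kinds* refine Wagner's alternating chains of loops by a distinction between countable and uncountable parts. That distinction appears in van Engelen's classification of homogeneous Borel spaces [6], and Steel [15] gives a related homeomorphism theorem for subsets of Cantor space. Finite-state homeomorphisms between full trace spaces appear in [8]. To our knowledge, the classification of arbitrary regular pairs, its finite-state and first-order forms, and the finite basis theorem are new.

The proofs of Lemmas 2 and 3 are in Appendix A.

## 2 Preliminaries

*Traces and properties.* Let $\mathrm{Act}$ be a finite set of actions. A *trace* is an element of $\mathrm{Act}^\omega$. A *cone* is the set of traces with a given finite prefix, and the open sets are the unions of cones. *Regular* means ω-regular.

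A *specification* is a pair $(X,P)$, where $X\subseteq\mathrm{Act}^\omega$ is nonempty, closed and regular, and $P\subseteq X$ is regular. The set $X$ is a safety assumption on the system, as in [10]. Traces in $P$ have *colour* 1, and the other traces of $X$ have colour 0. A *property* is a specification with $X=\mathrm{Act}^\omega$ and $|\mathrm{Act}|\ge2$.

*Graphs.* A *graph* $G$ is a finite rooted directed multigraph whose edges carry natural numbers, called *priorities*. Every vertex is reachable from the root and has an outgoing edge. A *run* is an infinite path from the root. Its colour is the parity of the highest priority that it meets infinitely often. We write $[G]$ for the space of runs, and $G_v$ for the part of $G$ reachable from $v$, rooted at $v$.

A graph is a specification over the alphabet of its edges. Conversely, a deterministic parity automaton with a partial transition function *presents* a specification as a graph, by matching each trace of $X$ with its run. Every specification has such a presentation.

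*Transducers.* A relation on finite or infinite words is *rational* if it is accepted by a nondeterministic finite automaton whose transitions carry pairs of finite words. Büchi acceptance is used for infinite words. Rational relations are closed under union, inverse, composition, restriction to regular sets, concatenation, and finite and infinite iteration. They map regular sets to regular sets [7].

## 3 A Monitor-Oriented Equivalence

The postulates of [1] require verdicts to be irrevocable and to rest on finite prefixes. On infinite traces, they say that the sets of accepted and rejected traces are open.

**Definition 1 (Monitors).** A *monitor* on $X$ is a pair $(A,R)$ of disjoint open subsets of $X$, containing the traces it *accepts* and *rejects*. It is *finite-state* if $A$ and $R$ are regular. It is *sound* for $P$ if $A\subseteq P$ and $R\cap P=\emptyset$.

The levels of the hierarchy of [1] ask for a sound monitor that is

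- *complete*: $A\cup R=X$;
- *satisfaction-complete*: $A=P$, or *violation-complete*: $R=X\setminus P$;
- *persistently informative*: $A\cup R$ is dense; or
- *informative*: $A\cup R\neq\emptyset$.

**Definition 2 (Monitorability sentences).** A *monitorability sentence* is a first-order sentence with variables for traces and for finite-state monitors. Its atomic formulae are "$x=y$" for traces, "$x\in P$", "$m$ accepts $x$" and "$m$ rejects $x$".

Each level above is defined by such a sentence. For instance, $m$ is persistently informative when every monitor that accepts some trace also accepts a trace on which $m$ gives a verdict.

**Definition 3 (Isomorphism).** An *isomorphism* from $(X,P)$ to $(X',P')$ is a homeomorphism $h:X\to X'$ with $h(P)=P'$. We write $\cong$ when there is a rational isomorphism.

Thus an isomorphism is a bijection on traces that carries the property to the property and the monitors onto the monitors. A rational one also carries the finite-state monitors onto the finite-state monitors.

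**Theorem 1 (Classification).** *For two specifications, possibly over different alphabets, the following are equivalent:*

1. *they satisfy the same monitorability sentences;*
2. *they are isomorphic;*
3. *they are rationally isomorphic;*
4. *the graphs presenting them have the same profile (Definition 6).*

*Each profile is defined by a single monitorability sentence. The four conditions are decidable in polynomial time from deterministic parity automata.*

Section 4 defines profiles, Section 5 constructs the isomorphisms, and Section 6 recovers the profile from the monitors.

## 4 An Invariant for Regular Properties

**Kinds.** A *loop* is a nonempty set of edges that forms a strongly connected subgraph. Its colour is the parity of its highest priority. A *component* is a maximal loop.

**Definition 4 (Kinds).** The *rank* of a loop $D$ is 0 if $D$ is a simple cycle. Otherwise it is the maximum of 1 and the numbers $\mathrm{rank}(D')+2$, where $D'\subseteq D$ ranges over the loops of the opposite colour. The *kind* of $D$ is the pair $(c,r)$ of its colour and rank. A kind is *thin* if $r=0$ and *fat* otherwise. Kinds are partially ordered by
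$$(c,r)\le(c',r')\quad\text{iff}\quad (c=c'\text{ and }r\le r')\ \text{ or }\ r+2\le r'.$$

It follows from the definition that $D'\subseteq D$ implies $\mathrm{kind}(D')\le\mathrm{kind}(D)$. For a fat kind $\kappa=(c,r)$, put
$$\kappa^-=(c,0)\ \text{ if } r=1,\qquad \kappa^-=(1-c,\,r-2)\ \text{ if } r\ge2.$$
Every loop of fat kind $\kappa$ contains a loop of kind $\kappa^-$.

**Types.** A type records the kind of a component and what can be reached from it. It ignores a component that adds nothing to what follows it.

**Definition 5 (Types).** Types are defined inductively. Let $\kappa$ be a kind, and let $S$ be a finite set of types that is *downward closed*, meaning that $(\kappa',S')\in S$ implies $S'\subseteq S$. The pair $(\kappa,S)$ is *absorbed* by the type $t'=(\kappa',S')$ if
$$\kappa'\text{ is fat},\qquad\kappa\le\kappa',\qquad S=S'\cup\{t'\}.$$
A pair that is not absorbed is a *type*.

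For a type $t=(\kappa,S)$, the members of $S$ are *below* $t$, and ${\downarrow}t=S\cup\{t\}$. Being below is a well-founded strict order, so a pair is absorbed by at most one type. We call $t$ thin or fat according to $\kappa$.

We assign types to the components of a graph from the bottom up. For a component $C$, let $S_C$ be the set of types of the other components reachable from $C$. If $(\mathrm{kind}(C),S_C)$ is absorbed by $t'$, then $C$ has type $t'$. Otherwise it has type $(\mathrm{kind}(C),S_C)$. Item (a) below shows inductively that $S_C$ is downward closed.

**Lemma 1.** *Let $C$ be a component of type $t=(\kappa,S)$.*

- *(a) The components reachable from $C$, including $C$, have exactly the types in ${\downarrow}t$.*
- *(b) $\mathrm{kind}(C)\le\kappa$, and $C$ reaches a component of type $t$ and kind $\kappa$.*
- *(c) If $t$ is thin, then $C$ is a simple cycle and reaches no other component of type $t$.*

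*Proof.* Either $S_C=S$ and $\mathrm{kind}(C)=\kappa$, or else $t$ is fat, $S_C={\downarrow}t$ and $\mathrm{kind}(C)\le\kappa$. This gives (a), (c) and the first half of (b). For the second half, take a reachable component of type $t$ that reaches no other component of that type. It falls under the first alternative. ∎

The *type of a run* is the type of the component in which it eventually stays. We write $X_t$ for the set of runs of type $t$, which is regular.

A cone is *settled* for a run $x$ if it is given by a prefix of $x$ that ends in this final component. The settled cones form a neighbourhood base at $x$. If $x$ has type $t$, the runs in a settled cone have exactly the types in ${\downarrow}t$. If $t$ is also thin, then $x$ is the only run of type $t$ in the cone.

**Definition 6 (Profile).** The *profile* of a graph is the multiset of the maximal types among those of its runs. A fat type is counted once, and a thin type $t$ is counted $|X_t|$ times.

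**Proposition 1.** *Profiles are finite, and can be computed and compared in polynomial time.*

*Proof.* A subloop of $D$ of the opposite colour avoids the edges of highest priority in $D$. Delete these edges and recurse on the remaining components, returning for each the largest rank of a subloop of either colour. This computes $\mathrm{kind}(D)$ with at most $|D|$ calls. Types are computed bottom up, with each distinct type stored once.

Let $t$ be maximal and thin. By Lemma 1, a path from the root into a component of type $t$ meets no other component. So $|X_t|$ is a number of paths in an acyclic graph, and can be computed in binary. ∎

**The hierarchy, by profiles.** Put $\top=((1,1),\emptyset)$ and $\bot=((0,1),\emptyset)$.

**Proposition 2.** *A property has a sound monitor that is*

- *complete iff all its types are $\top$ or $\bot$;*
- *violation-complete iff all its types other than $\bot$ have kind $(1,0)$ or $(1,1)$, and dually for satisfaction;*
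- *persistently informative iff all its minimal types are $\top$ or $\bot$;*
- *informative iff $\top$ or $\bot$ is one of its types.*

*Proof.* By Lemma 1, a settled cone of a trace of type $\top$ lies inside $P$. Conversely, suppose that all loops reachable from a vertex have colour 1. The bottom components among them are fat, as $|\mathrm{Act}|\ge2$. They have type $\top$, which absorbs all the others.

So $X_\top$ is the interior of $P$, and dually for $X_\bot$. Hence $(X_\top,X_\bot)$ is the largest sound monitor. The claims follow from Lemma 1. For the second, note that a nonempty $X_{(\kappa,S)}$ contains a trace of colour 0 exactly when $(0,0)\le\kappa$. ∎

*Example 2.* The property $\mathsf G\,\mathsf s$ has the single maximal type $((1,0),\{\bot\})$, counted once. Both $\mathsf G\neg\mathsf f$ and $\mathsf G\neg(\mathsf f\wedge\mathsf X\,\mathsf f)$ have the single maximal type $t=((1,1),\{\bot\})$. The running example of [1], $(\mathsf G\neg\mathsf f)\wedge\mathsf F\,\mathsf s$, has $((0,0),\{t,\bot\})$, counted once. ∎

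## 5 A Syntactic Characterisation of Profiles

We build graphs with two operations.

The *sum* $G_1+\dots+G_n$ has a new root with one edge to the root of each $G_i$. Up to $\cong$, sums are associative and commutative, and a sum of one graph is that graph. We write $0$ for the empty sum and omit it from other sums.

For each kind $\kappa$ we define a graph $H_\kappa$ with one vertex. The graph $H_{(c,0)}$ has one self-loop, of priority $c$. For fat $\kappa$ of colour $c$, the graph $H_\kappa$ is $H_{\kappa^-}$ with one more self-loop, whose priority has parity $c$ and exceeds the others. By induction, $H_\kappa$ is a loop of kind $\kappa$. The graph $\kappa(F)$ is $H_\kappa$ with an additional edge to the root of $F$. We put $\kappa(0)=H_\kappa$.

**Lemma 2.** *Sums and the operations $\kappa(\cdot)$ respect $\cong$. Moreover, if each of $F,F'$ is a graph or $0$, then*
$$\begin{aligned}
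\kappa(F+F')&\cong\kappa(F+F')+F, &&&&\text{(L1)}\\
\kappa(F)&\cong\kappa(F)+\kappa(F)&&\text{for fat }\kappa,&&\text{(L2)}\\
\kappa(F)&\cong\rho(\kappa(F)+F)&&\text{for fat }\kappa\text{ and }\rho\le\kappa.&&\text{(L3)}
\end{aligned}$$

The *normal form* of a type $t=(\kappa,S)$ is
$$N_t=\kappa\Bigl(\sum_{s\in S}N_s\Bigr).$$
The normal form of a profile is the sum of the normal forms of its members, with multiplicity.

**Lemma 3.** *If $v$ lies in a component of type $t$, then $G_v\cong N_t$.*

**Theorem 2 (Normal forms).** *Every graph is rationally isomorphic to the normal form of its profile.*

*Proof.* Every run meets a component within a bounded number of steps. Cutting each run at the first such vertex shows that $G$ is rationally isomorphic to a finite sum of graphs $G_v$, with each $v$ in a component. Lemma 3 turns this into a sum of graphs $N_t$.

By Lemma 1, every maximal type occurs among the summands, and a thin maximal type $t$ occurs $|X_t|$ times. Law (L1) removes the summands that are not maximal. Law (L2) removes repeated fat summands. ∎

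**Corollary 1.** *If $G$ has no isolated run and $|\mathrm{Act}|\ge2$, there is a rational homeomorphism from $[G]$ onto $\mathrm{Act}^\omega$. In particular, $G$ is rationally isomorphic to a property over $\mathrm{Act}$.*

*Proof.* Reset all priorities to 1. No bottom component is a simple cycle, so every component now has type $\top$. The same holds for the property $\mathrm{Act}^\omega$, and Theorem 2 gives the homeomorphism. The image of the original runs of colour 1 is regular. ∎

## 6 Profiles, Operationally

Profiles were defined from automata. We now describe them in terms of monitors alone, starting with kinds.

**Definition 7 (Occurrence).** A kind $\rho$ *occurs* in a set $A$ of runs if there is a continuous colour-preserving injection from $[H_\rho]$ into $A$.

**Lemma 4.** *A kind $\rho$ occurs in $[G]$ iff some loop of $G$ has kind at least $\rho$. In that case the injection can be chosen to have a regular image.*

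*Proof.* Let $D$ be a loop of kind $\kappa\ge\rho$. Viewed as a graph, $D\cong H_\kappa$ by Lemma 3. If $\kappa$ is thin, then $\rho=\kappa$. Otherwise $H_\kappa\cong\rho(H_\kappa)$ by (L3), and the runs of $\rho(H_\kappa)$ include those of $H_\rho$. In both cases $[H_\rho]$ embeds rationally in $[D]$, and hence in $[G]$.

For the converse, let $\rho=(c,r)$ and let $f:[H_\rho]\to[G]$ be the injection. We use induction on $r$. The runs of $H_\rho$ that take its highest edge infinitely often form a dense $G_\delta$ set, and have colour $c$. Their images are covered by countably many closed sets of the form "follow the finite path $p$, then stay in the loop $D$", where $D$ has colour $c$.

By the Baire category theorem, $f$ maps a whole cone into one of these sets. Every cone of $H_\rho$ is a copy of $[H_\rho]$, so $\rho$ occurs in $[D]$ for a loop $D$ of colour $c$. It remains to show that $\mathrm{rank}(D)\ge r$.

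This is trivial for $r=0$. For $r=1$, the set $[D]$ is infinite, so $D$ is not a simple cycle. For $r\ge2$, the kind $\rho^-$ occurs in $[H_\rho]$, and so in $[D]$. The inductive hypothesis gives $(1-c,r-2)\le\mathrm{kind}(D)$. As $D$ has colour $c$, its rank is at least $r$. ∎

Monitorability sentences can quantify over regular closed sets, since these are the complements of the acceptance sets of finite-state monitors. They can also quantify over clopen sets, which are the acceptance sets of the finite-state monitors that give a verdict on every trace. Below, $K,K'$ range over regular closed sets and $U,V$ over clopen sets.

**Lemma 5.** *For each kind $\rho$, one first-order formula expresses "$\rho$ occurs in $K$" in all specifications.*

*Proof.* A nonempty regular closed set is itself presented by a graph, so Lemma 4 applies to it. Let $\rho=(c,r)$. For $r=0$, the formula says that $K$ contains a trace of colour $c$.

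For $r=1$, it says that some nonempty $K'\subseteq K$ has only traces of colour $c$, and no $K'\cap U$ is a singleton. A regular copy of $[H_\rho]$ is such a set. Conversely, a bottom component of a graph for $K'$ has kind $(c,1)$.

For $r\ge2$, we use induction. The formula says that there is a nonempty $K'\subseteq K$ such that

- $(1-c,r-2)$ and $(c,r-1)$ occur in every nonempty $K'\cap U$, and
- $(1-c,r-1)$ does not occur in $K'$.

By Lemma 4, a regular copy of $[H_\rho]$ is such a set. Conversely, let $\kappa$ be the kind of a bottom component of a graph for $K'$. Applying the first condition to a cone that enters this component gives $(1-c,r-2)\le\kappa$ and $(c,r-1)\le\kappa$. If $\kappa$ had colour $1-c$, its rank would be at least $r+1$, against the second condition. So $\kappa$ has colour $c$ and rank at least $r$. ∎

**Lemma 6.** *Let $t=(\kappa,S)$ be a type, and let $W=\bigcup_{s\in S}X_s$. A run $x$ has type $t$ iff there is a clopen $U$ such that the set $R=U\setminus W$ contains $x$ and*

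- *(i) $R$ lies in the closure of $X_s$, for each $s\in S$;*
- *(ii) in every nonempty $R\cap V$ with $V$ clopen, exactly the kinds $\rho\le\kappa$ occur;*
- *(iii) $R=\{x\}$ if $t$ is thin.*

*Proof.* Suppose that $x$ has type $t$, and let $U$ be a settled cone for $x$. Then $R=U\cap X_t$, and (i) and (iii) follow from Lemma 1.

A run in $U$ has type $t$ iff it visits only vertices that can reach a component of type $t$. So $R$ is presented by a finite path followed by a graph whose components are components of $G$ of type $t$. By Lemma 1(b), all loops of this graph have kind at most $\kappa$, and every vertex reaches a loop of kind $\kappa$. Lemma 4 gives (ii).

Conversely, assume (i)–(iii). We show that every $y\in R$ has type $t$, by induction on its type $t'=(\kappa',S')$. Take a settled cone $V\subseteq U$ for $y$.

By (i), $S\subseteq{\downarrow}t'$. Since $t'\notin S$, we get $S\subseteq S'$. Each type in $S'\setminus S$ is the type of a run in $R$, so it equals $t$ by the inductive hypothesis. Thus $S'=S$ or $S'=S\cup\{t\}$.

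By the first half of the proof, exactly the kinds $\rho\le\kappa'$ occur in $V\cap X_{t'}$. This set is contained in $R$, so $\kappa'\le\kappa$.

If $S'=S\cup\{t\}$, then $R$ contains at least two runs, so $t$ is fat by (iii). Then $(\kappa',S')$ is absorbed by $t$, which is impossible for a type. Hence $S'=S$. Now $V\cap X_{t'}=V\cap R$, so (ii) gives $\kappa'=\kappa$. ∎

*Proof of Theorem 1.* Theorem 2 gives (4)⇒(3), and (3)⇒(2) is trivial. A rational isomorphism induces bijections on traces and on finite-state monitors that preserve all atomic formulae. This gives (3)⇒(1).

The conditions of Lemma 6 mention only the topology, the colours and the sets $X_s$ for $s$ below $t$. By induction on $t$, every isomorphism therefore maps $X_t$ onto $X'_t$. This gives (2)⇒(4).

For (1)⇒(4), we show by induction on $t$ that one formula defines $X_t$ in all specifications. The set $W$ in Lemma 6 is definable by the inductive hypothesis. It is regular, and it is open because $S$ is downward closed. So each $R\cap V$ is a regular closed set.

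Conditions (i) and (iii) are clearly expressible. For $\kappa=(c,r)$, condition (ii) says that $\kappa$ occurs, while $(c,r+1)$ and $(1-c,\max(r-1,0))$ do not. It is expressible by Lemma 5.

A profile is now defined by the sentence stating that:

- every trace has a type in, or below a type in, the profile;
- each type in the profile has a trace;
- each thin type in the profile has exactly the prescribed number of traces.

The complexity bound is Proposition 1. ∎

## 7 Compositional Monitorability

Fix $\mathrm{Act}$ with $|\mathrm{Act}|\ge2$.

**Definition 8.** A *notion of monitorability* is a class $\mathcal C$ of regular properties over $\mathrm{Act}$ that is closed under isomorphism. It is *compositional* if $P,Q\in\mathcal C$ implies $P\cap Q,\ P\cup Q\in\mathcal C$.

By Theorem 1, every set of monitorability sentences defines a notion. There are infinitely many profiles of properties, so there are continuum many notions, and most are undecidable.

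A tool that lets its users combine monitorable properties needs a compositional notion. Complete monitorability, safety, co-safety and persistently informative monitorability are all compositional (see [5] for the last). We show that this requirement alone forces a notion to be finitely described.

A *forest* is a nonempty sum of trees. A *tree* is either a *leaf* $\kappa(0)$ with $\kappa$ fat, or an expression $\kappa(F)$ with $F$ a forest. The normal form of a property is a forest, since the bottom components of its automaton are fat. Conversely, a forest has no isolated run, so it is isomorphic to a property by Corollary 1. We say that a graph *belongs to* $\mathcal C$ if it is isomorphic to a member of $\mathcal C$.

We view a forest as an unordered rooted tree by adding a root with a special label. Every other node is labelled by its kind and by whether it is a leaf.

**Definition 9 (Minors).** A forest $F$ is a *minor* of $F'$ if there is an injection from the nodes of $F$ to those of $F'$ that preserves nearest common ancestors, maps the root to the root and leaves to leaves, preserves colours, and does not decrease ranks.

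**Lemma 7.** *If $\mathcal C$ is compositional, then every minor of a forest in $\mathcal C$ belongs to $\mathcal C$.*

*Proof.* We use the following *majority principle*. Let $G_0,G_1,G_2,G_3$ be graphs without isolated runs that differ only in their priorities. Suppose that the colour of each run in $G_0$ is the majority of its colours in the other three. If $G_1,G_2,G_3$ belong to $\mathcal C$, then so does $G_0$. Indeed, one homeomorphism from Corollary 1 turns all four into properties, and these satisfy
$$P_0=(P_1\cap P_2)\cup(P_1\cap P_3)\cup(P_2\cap P_3).$$
The majority relation is preserved when the four graphs are placed at the same position in a larger forest.

A minor is obtained by a sequence of the following four steps, so it suffices to treat each.

*Deleting a summand $Z$ from a sum that has another summand $T$.* Let $A$ be a leaf of $T$. Applying (L1) along the branch to $A$, and (L2) at $A$, gives $T\cong T+A$. By Corollary 1, $A$ and $Z$ are rationally isomorphic to properties. Using a product automaton, we may therefore replace them by graphs that differ only in their priorities. The three graphs
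$$T+Z+A+A,\qquad T+A+Z+A,\qquad T+A+A+Z$$
are then rationally isomorphic to $T+Z$. Their majority is $T+A+A+A\cong T$.

*Replacing a subtree $\kappa(T+F)$ by $T$.* By (L1), the subtree can be replaced by $\kappa(T+F)+T$. Now delete the first summand.

*Lowering the kind of an inner node from $\kappa$ to $\rho<\kappa$.* By (L3), $\kappa(F)\cong\rho(\kappa(F)+F)$. Now delete the inner summand $\kappa(F)$.

*Lowering a leaf from $(c,r')$ to $(c,r)$, where $1\le r\le r'$.* Take vertices $v_0,\dots,v_3$. Give $v_0$ the self-loops of $H_{(c,r)}$, and give the others those of $H_{(c,r')}$. Join the four in a cycle, using a new highest priority of parity $c$.

For $i=0,\dots,3$, obtain $G_i$ by resetting to $c$ the priorities of the self-loops at each $v_j$ with $j\in\{1,2,3\}\setminus\{i\}$. Then $G_0$ is the majority of $G_1,G_2,G_3$.

Each $G_i$ is a single loop of colour $c$. Its subloops of the opposite colour lie at a single vertex that was not reset. So $G_0$ has kind $(c,r)$, and the other three have kind $(c,r')$. By Lemma 3, they are rationally isomorphic to the corresponding leaves. ∎

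**Theorem 3 (Finite basis).** *For every compositional notion $\mathcal C$ there are finitely many forests $F_1,\dots,F_k$ such that a regular property is in $\mathcal C$ iff no $F_i$ is a minor of its normal form. Membership in $\mathcal C$ is decidable in polynomial time from a deterministic parity automaton.*

*Proof.* Kruskal's theorem [11] concerns finite trees labelled from a well-quasi-order. It states that in any infinite sequence of such trees, some tree embeds in a later one by an injection that preserves nearest common ancestors and does not decrease labels.

Our labels form finitely many chains, each ordered by rank. So the minor relation is a well-quasi-order. By Lemma 7, the forests outside $\mathcal C$ form an upward closed set. This set is therefore generated by finitely many forests $F_1,\dots,F_k$, and Theorem 2 gives the first claim.

For the algorithm, compute the profile by Proposition 1. The subtrees of the normal form are the $N_t$, and there is at most one type $t$ per component. For each subtree of $F_i$ and each $t$, decide bottom up whether the subtree embeds in $N_t$. Each step tries the injective assignments of a bounded number of children to types below $t$, which takes polynomial time. At the root, multiplicities can be truncated to the size of $F_i$. ∎

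In particular, there are only countably many compositional notions. Theorem 3 shows that the forbidden minors exist, but gives no method for extracting them from an arbitrary description of $\mathcal C$.

*Example 3.* By Proposition 2, persistently informative monitorability has two forbidden minors, the leaves of kinds $(0,2)$ and $(1,2)$. These are the normal forms of $\mathsf{FG}\,\mathsf s$ and its negation. ∎

## 8 Monitorability in Other Settings

*Terminating executions.* If termination is observable, a finite execution can be padded with a new action $\#$. The set $\mathrm{Act}^\omega\cup\mathrm{Act}^*\#^\omega$ is closed and regular, so Theorems 1 and 2 apply. They do not apply to the finfinite domain of [1], where termination is not observable. There the monitors determine the prefix order, so an isomorphism must also preserve the lengths of traces.

*Quantitative guarantees.* An isomorphism may change the time at which a verdict is reached, the probability of reaching it, and the size of the monitor. Guarantees about these quantities lie outside our classification.

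## 9 Conclusion

For regular properties of infinite traces, the profile contains exactly the information on which a guarantee about verdicts can depend. It determines the position of a property both in the hierarchy of [1] and in Wagner's hierarchy. Every invariant notion that is closed under conjunction and disjunction can be read off it through finitely many forbidden minors.

Two questions remain. One is to describe the lattice of compositional notions explicitly. The other is to extend the classification to regular assumptions that are not safety properties.

## A Proofs Omitted from Section 5

This appendix uses no earlier result other than Lemma 1.

**Graphs with exits.** We now allow a graph to have *exits*. An exit is a vertex other than the root that has no outgoing edge and carries a *label* different from 0 and 1. A path from the root to an exit is also a run, and its colour is the label. The space of runs is still compact, and the finite runs are isolated. Isomorphisms must preserve all colours.

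A label may be used as a summand, where it stands for an exit. The *substitution* $G[K_y/y]$ redirects, for each label $y$, the edges into $y$-exits to the root of the graph $K_y$.

**Lemma 8.** *If $G\cong G'$ and $K_y\cong K'_y$ for each label $y$, then $G[K_y/y]\cong G'[K'_y/y]$.*

*Proof.* Let $h$ and $h_y$ be the given isomorphisms. Map each infinite run $x$ of $G$ to $h(x)$. Map $uw$ to $h(u)h_y(w)$, where $u$ is a run of $G$ of colour $y$ and $w$ is a run of $K_y$. This is a rational colour-preserving bijection.

It is continuous at $uw$ because $h_y$ is. If $h$ maps the cone of a path $p$ into the cone of $p'$, then so does the new map. This gives continuity at $x$. A continuous bijection between compact Hausdorff spaces is a homeomorphism. ∎

A vertex is *live* if it can reach a loop. Let $G$ be a graph with label set $Y$, and let $\kappa$ be a kind of colour $c$. We call $G$ *$\kappa$-homogeneous* in the following cases.

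- The kind $\kappa$ is thin, $G$ has exactly one infinite run, this run has colour $c$, and each label in $Y$ is the colour of infinitely many runs.
- The kind $\kappa$ is fat, the root is live, and every loop has kind at most $\kappa$. Moreover, every live vertex can reach a loop of kind $\kappa$, and an exit with any given label in $Y$.

Let $H_\kappa(Y)$ be $H_\kappa$ with one edge to a $y$-exit for each $y\in Y$.

**Lemma 9 (Homogeneity).** *If $G$ is $\kappa$-homogeneous with label set $Y$, then $G\cong H_\kappa(Y)$.*

*Proof.* Let $\kappa=(c,r)$. We use induction on $r$.

**The case $r=0$.** The infinite run is $pq^\omega$, where $q$ is a simple cycle. For each $y\in Y$, the runs of colour $y$ consist of finitely many runs that branch off within $p$, say $a_y$ of them, and the runs
$$pq^ne_{y,j}\qquad(n\ge0,\ 0\le j<b_y).$$
Here $b_y\ge1$, and the $e_{y,j}$ are the paths to $y$-exits that leave $q$ before completing it.

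Let $\ell$ be the self-loop of $H_\kappa(Y)$, and write $y$ for its edge to the $y$-exit. Map the first $a_y$ runs to $\ell^iy$ for $0\le i<a_y$. Map $pq^ne_{y,j}$ to $\ell^{\,a_y+nb_y+j}y$, and $pq^\omega$ to $\ell^\omega$.

This is a rational colour-preserving bijection. Each space is either a single point or the one-point compactification of its finite runs, so the map is a homeomorphism.

**The case $r\ge1$.** Replace each path that leaves the live vertices and ends at an exit by a single edge. We may thus assume that every vertex is live or an exit. Let $n$ be the number of vertices. We cut $G$ into $\kappa^-$-homogeneous pieces, and then glue their isomorphisms together.

*Step 1: inner and outer edges.* Call an edge *inner* if it lies on a loop of colour $1-c$, and *outer* otherwise. A run with infinitely many outer edges has colour $c$, because the loop of edges that it repeats contains an outer edge.

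If $r=1$, there are no inner edges. If $r\ge2$, the inner edges split into vertex-disjoint maximal loops of inner edges. Let $E$ be one of these. Its highest edge lies on a loop of colour $1-c$ inside $E$, so $E$ has colour $1-c$. Since $\mathrm{kind}(E)\le\kappa$, we get $\mathrm{kind}(E)\le\kappa^-$. Any edge outside $E$ that starts at a vertex of $E$ is outer.

We also need the following observation.

> (†) If $D$ is a loop of kind other than $\kappa$, then some edge outside $D$ leads from a vertex of $D$ to a live vertex.

Indeed, $D$ reaches a loop of kind $\kappa$, which cannot be contained in $D$. Take a path from $D$ through an edge of that loop outside $D$. Its first edge outside $D$ is as required.

*Step 2: the pieces.* For each live vertex $v$, we build a graph $K_v$ with label set $Y\cup\{*\}$, where $*$ is new. We first choose its *core*.

- If $v$ lies on no inner edge, the core is a path from $v$ to a loop $D$ of kind $\kappa^-$, followed by $D$.
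- If $v$ lies on a maximal inner loop $E$ of kind $\kappa^-$, the core is $D=E$.
- If $v$ lies on a maximal inner loop $E$ of kind strictly below $\kappa^-$, the core consists of $E$, a path from $E$ to a loop $D$ of kind $\kappa^-$, and $D$. The path starts with an edge outside $E$, which is possible by (†).

The parts of the core are separate copies, joined in the order given, and the path has a fresh vertex for each position. The root is the initial copy of $v$, and priorities are inherited. The third case arises only if $\kappa^-$ is fat.

At each vertex of the core, add every outgoing edge of the original vertex that is not yet present. Follow each added edge by the tree of all paths of length at most $n$ from its target. Leaves that are exits of $G$ keep their labels, and the other leaves become $*$-exits. This completes $K_v$.

We identify the runs of $K_v$ with paths of $G$. Every run of $G_v$ either has a unique prefix that is a $*$-run of $K_v$, or is itself a run of $K_v$ with the same colour. Every $*$-run contains an outer edge. In the first case this is its first edge, and in the other cases it is the edge by which it leaves $E$.

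We claim that $K_v$ is $\kappa^-$-homogeneous. Its live vertices are those of the core, and all of them reach $D$. Its loops have kind at most $\kappa^-$. If $\kappa^-$ is thin, it has exactly one infinite run.

For $y\in Y$, a shortest path in $G$ from the vertices of $D$ to a $y$-exit leaves $D$ at once and has length at most $n$. It is therefore present in $K_v$. By (†), a $*$-exit is also reachable from $D$. This proves the claim.

The inductive hypothesis now gives a rational isomorphism $h_v$ from $K_v$ to $H=H_{\kappa^-}(Y\cup\{*\})$.

*Step 3: gluing.* The graph $H_\kappa(Y)$ arises from $H$ by turning the edge to the $*$-exit into a self-loop of highest priority and parity $c$. So each run of $H_\kappa(Y)$ factors uniquely in one of two ways: as finitely many $*$-runs of $H$ followed by a run of $H$ of another colour, or as infinitely many $*$-runs of $H$.

Each run of $G$ factors uniquely in the same way, as $u_1\cdots u_kw$ or as $u_1u_2\cdots$. Here $v_0$ is the root, $u_i$ is a $*$-run of $K_{v_{i-1}}$ ending at $v_i$, and $w$ is a run of $K_{v_k}$ whose colour is not $*$. Define
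$$\begin{aligned}
h(u_1\cdots u_kw)&=h_{v_0}(u_1)\cdots h_{v_{k-1}}(u_k)\,h_{v_k}(w),\\
h(u_1u_2\cdots)&=h_{v_0}(u_1)\,h_{v_1}(u_2)\cdots.
\end{aligned}$$

The map $h$ is bijective, because the factors of an image determine $u_1,v_1,u_2,v_2,\dots$ in turn.

It preserves colours. With finitely many factors, the last factor decides the colour on both sides. With infinitely many, the run of $G$ has infinitely many outer edges and its image takes the highest self-loop infinitely often. Both then have colour $c$.

It maps the cone of $u_1\cdots u_k$ onto the cone of $h_{v_0}(u_1)\cdots h_{v_{k-1}}(u_k)$, which is a path of length at least $k$. So $h$ is continuous at runs with infinitely many factors. At the other runs, continuity follows from that of $h_{v_k}$, as in Lemma 8.

Finally, $h$ is rational: a transducer runs the transducers for the finitely many $h_v$ in succession, remembering the current vertex $v_i$. ∎

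*Proof of Lemma 2.* The first claim is an instance of Lemma 8. For each law, replace those of $F,F'$ that are not $0$ by distinct labels. Both sides become $\kappa$-homogeneous graphs with the same label set. They are rationally isomorphic by Lemma 9, and Lemma 8 restores $F$ and $F'$. ∎

*Proof of Lemma 3.* We use induction on $t=(\kappa,S)$. Let $V$ be the set of vertices of $G_v$ that can reach a component of type $t$. By Lemma 1(a), every component inside $V$ has type $t$, and every other component of $G_v$ has a type in $S$.

Let $u$ be a vertex of $G_v$ outside $V$. Cutting runs at the first vertex that lies in a component expresses $G_u$ as a finite sum of graphs $G_w$, with each $w$ in a component. By the inductive hypothesis, $G_u$ is rationally isomorphic to a sum of graphs $N_s$ with $s\in S$. Each type of $G_u$ equals or lies below the type of a summand. By (L1), we may therefore assume that every type of $G_u$ has a summand.

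Form $G'$ from the subgraph on $V$ as follows. Redirect each edge from $V$ to such a vertex $u$ to the corresponding sum, with each $N_s$ replaced by an exit labelled $s$. By Lemma 8,
$$G_v\cong G'[N_s/s].$$

The live vertices of $G'$ are those of $V$. Fix $s\in S$. In $G$, every vertex of $V$ reaches a component of type $t$, and from there a component of type $s$. Such a path leaves $V$ at a vertex $u$ for which $s$ is a type of $G_u$. Hence every vertex of $V$ reaches an $s$-exit in $G'$.

It follows that $G'$ is $\kappa$-homogeneous with label set $S$. This uses Lemma 1(b) if $\kappa$ is fat, and Lemma 1(c) if it is thin. The graph $\kappa(\sum_{s\in S}s)$ is also $\kappa$-homogeneous with label set $S$. By Lemmas 9 and 8,
$$G_v\ \cong\ G'[N_s/s]\ \cong\ \kappa\Bigl(\sum_{s\in S}N_s\Bigr)=N_t.\qquad∎$$
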